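# Correlation thresholds for convex class fusion in discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Summary

Covariance-enhanced discriminant analysis uses a pairwise fusion penalty to find, for each variable, which of $K$ Gaussian classes have equal means. We ask how much correlation this penalty can withstand, and whether another convex penalty withstands more. With fixed dimension, equal class sizes and unit variances, the method recovers every pattern of ties if the absolute correlations of each variable with the others sum to less than $1/(K-1)$. If one sum exceeds this value, no tuning recovers every pattern while estimating the parameters consistently. When there are more than $K(K-1)/2$ variables, no nonrandom convex penalty on the mean differences has a larger threshold, even if it couples the variables and changes with the sample size. For unequal class sizes and the same dimensions, we identify the best threshold, construct a penalty that attains it, and show that it is of order $2^{-K}$ for the least favourable class proportions. Below its own threshold, the original method also recovers the ties when the dimension far exceeds the sample size, provided that the covariance matrix is block diagonal with small enough blocks and that unequal means are separated.

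*Some key words:* Convex penalty; Diagonal dominance; Irrepresentable condition; Linear discriminant analysis; Pairwise fusion; Variable selection.

## 1. Introduction

In studies that compare several disease types, a gene often separates some of the types and not others, and it is useful to know which. Guo (2010) addressed this problem by penalizing all pairwise differences between the class means, assuming independent variables. Since gene expressions are correlated, Xu et al. (2015) combined the same penalty with a general Gaussian likelihood and a graphical lasso, and stated a fusion consistency theorem in which the correlations are restricted only through eigenvalue bounds and sparsity. However, a correlated likelihood passes the shrinkage applied to one variable on to the others, where it may pull apart classes whose means are equal. This raises two questions: (a) how much correlation can pairwise fusion tolerate; and (b) can a different convex penalty tolerate more?

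Concerning (a), recovery of a given pattern by a given convex penalty is governed by an irrepresentable condition. Such conditions were derived for the lasso by Zhao & Yu (2006), for the clustered lasso by She (2010), and for broad classes of penalties by Lee et al. (2015) and Vaiter et al. (2018). For independent variables and suitable weights, fused classes never split along the solution path (Hocking et al., 2011; Chiquet et al., 2017). With two classes the problem is a lasso, for which diagonal dominance is known to give a monotone path (Tibshirani & Taylor, 2011; Duan et al., 2012). To our knowledge, the joint effect of correlation and the number of classes has not been determined.

Concerning (b), Hejný et al. (2024) showed that reweighting can repair the pattern recovery of the fused lasso, so a better penalty might be expected to exist. Limits applying to whole classes of penalties are known for prediction and estimation error (Zhang et al., 2017; Celentano & Montanari, 2022), but we know of none for fusion. One can also leave the class of fixed convex penalties, by using data-dependent weights (Bondell & Reich, 2009) or nonconvex criteria (Stokell et al., 2021; Behdin et al., 2026). Our results indicate when such a step is needed.

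In this paper, we answer both questions with exact thresholds. For equal class sizes the threshold of pairwise fusion is $1/(K-1)$, and with more than $K(K-1)/2$ variables it is the best among all nonrandom convex penalties on the mean differences. For unequal sizes we construct an optimal penalty. The argument rests on one observation: a penalty that recovers ties cannot increase, asymptotically, when two class means are pooled by generalized least squares. Above the threshold, repeated pooling can make the means arbitrarily large, which no useful convex penalty allows. We also show that the consistency theorems of Xu et al. (2015) need an additional condition.

To see where $K-1$ comes from, consider two standardized variables with correlation $\rho$ and classes of equal size. Pairwise fusion pulls each class towards the middle with a force proportional to its centred rank. Two classes at opposite ends of the second variable receive forces differing by $2(K-1)$ units, and a fraction $|\rho|$ of this difference is transmitted to the first variable. If these two classes alone are tied there, the penalty can hold them together against at most two units. The tie therefore breaks when $(K-1)|\rho|>1$, however large the sample.

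## 2. Methodology

### 2·1. *Model and notation*

We observe $n\omega_k$ independent vectors from $N_p(\mu_k,\Sigma)$ for $k=1,\ldots,K$, where $\Sigma=(\sigma_{jj'})$ is positive definite. The proportions $\omega_k>0$ are fixed rational numbers summing to one, and $D=\mathrm{diag}(\omega)$. Let $M=(\mu_{kj})$ and $\bar X=(\bar x_{kj})$ be the $K\times p$ matrices of true and sample class means, and let $W$ be the pooled within-class covariance matrix with divisor $n$. The $j$th column of a matrix $A$ is $A_j$. A *tie* of $M$ is an equality $\mu_{kj}=\mu_{lj}$ with $k\ne l$. We measure correlation and imbalance by

$$
r(\Sigma)=\max_j\sum_{j'\ne j}\frac{|\sigma_{jj'}|}{\sigma_{jj}},\qquad
\delta=\max_{k,l}\frac{|\omega_k-\omega_l|}{\omega_k+\omega_l}.
$$

Let $G(x)=\sum_{k<l}|x_k-x_l|$ and $S(A)=W+(\bar X-A)^{\rm T}D(\bar X-A)$. Xu et al. (2015) estimate $M$ and $\Sigma^{-1}$ by maximizing

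$$
\frac12\log|\Omega|-\frac12\mathrm{tr}\{S(A)\Omega\}-\lambda_{1n}\sum_jG(A_j)-\lambda_{2n}\sum_{j\ne j'}|\Omega_{jj'}| \tag{1}
$$

over $A$ and positive-definite $\Omega$.

### 2·2. *Convex class fusion*

A *penalty* is a sequence of nonrandom convex functions $J_n:\mathbb R^{K\times p}\to\mathbb R$, each unchanged when a constant is added to a column. It is *separable* if $J_n(A)=\sum_jJ_{nj}(A_j)$. A *fit* is any statistic $(\hat M,\hat\Sigma,\hat\lambda)$, with $\hat\Sigma$ positive definite and $\hat\lambda\ge0$, such that $\hat M$ minimizes

$$
\frac12\mathrm{tr}\{(\bar X-A)^{\rm T}D(\bar X-A)\hat\Sigma^{-1}\}+\hat\lambda J_n(A)
$$

over $A$. Every local maximizer of (1) is a fit, whatever rule selects its tuning parameters. So are plug-in versions and the oracle version with $\hat\Sigma=\Sigma$. The optimality condition is

$$
D(\bar X-\hat M)=\hat\lambda Z\hat\Sigma,\qquad Z\in\partial J_n(\hat M). \tag{2}
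$$

A fit is *consistent at* $(M,\Sigma)$ if $(\hat M,\hat\Sigma)\to(M,\Sigma)$ in probability. It is *fusion consistent at* $\Sigma$ if, for every $M$, it is consistent and has exactly the ties of $M$ with probability tending to one.

A penalty *fails at* $\Sigma$ if some $M$ has a tie $\mu_{kj}=\mu_{lj}$ such that every fit consistent at $(M,\Sigma)$ satisfies

$$
\liminf_{n\to\infty}\mathrm{pr}(\hat\mu_{kj}=\hat\mu_{lj})\le1/2 .
$$

Failure rules out fusion consistency even when the tuning parameter and the covariance estimator are chosen with knowledge of the truth.

### 2·3. *Pooling and the index of a penalty*

Let $E$ be the set of pairs $e=(k,l)$ with $k<l$, and let $1_k$ be the $k$th unit vector in $\mathbb R^K$. Define

$$
u_e=\frac{1_k}{\omega_k}-\frac{1_l}{\omega_l},\qquad
h_e=\frac1{\omega_k}+\frac1{\omega_l},\qquad
\phi_e(x)=\frac{x_k-x_l}{h_e},\qquad
P_ex=x-\phi_e(x)u_e .
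$$

The map $P_e$ *pools* classes $k$ and $l$: it replaces $x_k$ and $x_l$ by their weighted average, moving an amount $|\phi_e(x)|$ from one to the other. We use the same formulae when $k>l$, which changes the signs of $u_e$ and $\phi_e$ but not $P_e$. Multiplying column $j$ of (2) by $u_e^{\rm T}$ gives

$$
(\bar x_{kj}-\bar x_{lj})-(\hat\mu_{kj}-\hat\mu_{lj})=\hat\lambda\sum_{j'}\hat\sigma_{jj'}\,u_e^{\rm T}Z_{j'} . \tag{3}
$$

Let $N$ be a seminorm on $\mathbb R^K$ that vanishes exactly on the constant vectors. Its *index* is the smallest $\ell$ such that

$$
N(x-P_ex)\le\ell\,\{N(x)-N(P_ex)\}\qquad(x\in\mathbb R^K,\ e\in E), \tag{4}
$$

and is infinite if there is no such $\ell$. Inequality (4) is the paracontraction property studied for matrix products by Beyn & Elsner (1997). Its statistical meaning is given by the following deterministic result.

**Proposition 1.** *Let $J_n(A)=\sum_j\alpha_jN(A_j)$, where $\alpha_j>0$ and $N$ has index at most $\ell$. For any fit, put*

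$$
\gamma_j=\frac{\alpha_j\hat\sigma_{jj}}{\ell}-\sum_{j'\ne j}\alpha_{j'}|\hat\sigma_{jj'}| .
$$

*If $|\bar x_{kj}-\bar x_{lj}|\le\hat\lambda\gamma_jN(u_e)$ with $e=(k,l)$, then $\hat\mu_{kj}=\hat\mu_{lj}$.*

A small index is therefore desirable. Besides $G$, we consider the weighted penalty $G_\omega(x)=\sum_{k<l}\omega_k\omega_l|x_k-x_l|$, whose weights appear in Chiquet et al. (2017), and

$$
Q(x)=\sum_{s\in\mathcal W}\ \max\Big\{\sum_k\omega_k(v_k-s)x_k:\ v\in[0,1]^K,\ \sum_k\omega_kv_k=s\Big\}.
$$

Here $\mathcal W$ is the set of total proportions of the nonempty proper subsets of classes. Each term of $Q$ is a multiple of a centred upper-tail mean, as in Rockafellar & Uryasev (2000). Let $w$ be the sum of the two smallest proportions.

**Proposition 2.** *If $(K-2)\delta<1$, the index of $G$ is at most $(K-1)/\{1-(K-2)\delta\}$. For all $\omega$, the indices of $G_\omega$ and $Q$ are at most $(2-w)/w$ and $|\mathcal W|$, respectively.*

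To construct the best seminorm, assign a cost $c_e\ge0$ to each unit moved within pair $e$, and let

$$
N_c(x)=\sup\sum_{i=1}^mc_{e_i}|\phi_{e_i}(x^{i-1})|,\qquad x^0=x,\quad x^i=P_{e_i}x^{i-1}, \tag{5}
$$

where the supremum is over all finite sequences $e_1,\ldots,e_m$. Thus $N_c(x)$ is the largest cost that can be incurred by repeatedly pooling $x$. Norms defined through trajectories in this way go back to Rota & Strang (1960) and Vladimirov et al. (2000).

## 3. Asymptotic properties

In this section $p$ and $K$ are fixed, except in Remark 2. By *standard tuning* we mean a consistent $\hat\Sigma$ and a nonrandom $\hat\lambda=\lambda_n$ with $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. All proofs are in the Appendix. The first theorem answers question (a).

**Theorem 1.** *Let $\Delta=(K-1)r(\Sigma)+(K-2)\delta$.*

(i) *If $\Delta<1$, $\lambda_{1n}\to0$, $n^{1/2}\lambda_{1n}\to\infty$ and $\lambda_{2n}\to0$, then any global maximizer of* (1) *is fusion consistent at $\Sigma$.*

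(ii) *If $\Delta>1$, then the penalty $\sum_jG(A_j)$ fails at $\Sigma$. More precisely, there is an $M$ with a single tie that every consistent fit recovers with probability at most $1/2+o(1)$, and with probability tending to zero if $n^{1/2}\hat\lambda\to\infty$ in probability.*

The answer to question (b) involves one constant, which depends only on the class proportions.

**Theorem 2.** (i) *There are positive costs $c=(c_e)$ and a number $L=L(\omega)$ such that*

$$
N_c(u_e)=Lc_e\qquad(e\in E). \tag{6}
$$

*The seminorm $N_*=N_c$ has index $L$, and no seminorm has a smaller index.*

(ii) *We have $K-1\le L(\omega)\le\min\{(2-w)/w,\ |\mathcal W|\}$. For equal class sizes, $L=K-1$ and $G$ attains it.*

(iii) *We have $2^{K-2}\le\sup_\omega L(\omega)\le2^K-2$.*

For $0<\rho<1$, let $\mathcal S_\rho$ be the finite set of correlation matrices in which exactly one pair of variables is correlated, with correlation $\rho$ or $-\rho$. Each has $r(\Sigma)=\rho$. The following is our main result.

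**Theorem 3.** (i) *With standard tuning, the penalty $\sum_jN_*(A_j)$ gives a fusion consistent fit at every $\Sigma$ with $r(\Sigma)<1/L$.*

(ii) *If $p>K(K-1)/2$ and $1/L<\rho<1$, then every penalty fails at some $\Sigma\in\mathcal S_\rho$.*

(iii) *If the class sizes are equal, $p\ge2$ and $2/K<\rho<1$, then every penalty fails at some $\Sigma\in\mathcal S_\rho$.*

Theorem 3 assumes no symmetry, homogeneity or separability of the competing penalty. It covers group penalties, sorted penalties and added ridge terms, mixed in any nonrandom proportions that may change with $n$. For equal class sizes and $p>K(K-1)/2$, none of these improves on the threshold of ordinary pairwise fusion. For smaller $p$, part (iii) shows that any improvement is by less than a factor of two; we do not determine the exact constant there.

One might attribute the failure to the penalty not knowing which variables are correlated. For separable penalties, such knowledge only replaces a row sum by an eigenvalue. Let $\varrho(\Sigma)$ be the largest eigenvalue of the matrix of absolute correlations with its diagonal set to zero.

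**Theorem 4.** *Suppose that $p\ge2$ and that the graph of nonzero entries of $\Sigma$ is connected.*

(i) *If $\varrho(\Sigma)<1/L$, there are weights $\alpha_j>0$ for which $\sum_j\alpha_jN_*(A_j)$, with standard tuning, gives a fusion consistent fit at $\Sigma$.*

(ii) *If $\varrho(\Sigma)>1/L$, then every separable penalty fails at $\Sigma$, even one designed for this $\Sigma$.*

*Remark* 1. These are limits of a method and not of the data, since at fixed $M$ the ties can be found by thresholding the sample mean differences. Theorems 3 and 4 do not cover data-dependent weights, nonconvex penalties, or penalties that both use $\Sigma$ and couple the variables. They also leave aside equality at the thresholds.

*Remark* 2. Theorems 1 and 2(ii) of Xu et al. (2015) cannot both hold as stated. Take three classes of equal size, $p=\lfloor n^{2/3}\rfloor$, and $\Sigma$ equal to the identity except that $\sigma_{12}=\sigma_{21}=0{\cdot}6$. Let $M_1=(n,n,0)^{\rm T}$ and $M_2=(2n,0,n)^{\rm T}$, with all other columns zero. Put $\lambda_{1n}=(p\log p/n)^{1/2}$ and $\lambda_{2n}=(\log p/n)^{1/2}$. Their Conditions 1–3 and rate assumptions hold, because $\lambda_{1n}p^{1/2}$ is of order $n^{1/6}(\log p)^{1/2}$ and the smallest nonzero mean difference is $n$.

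Their Theorem 1 then supplies a local maximizer with $\|\hat M-M\|_{\rm F}=O_{\rm p}(\lambda_{1n})$ and $\|\hat\Sigma-\Sigma\|_{\rm F}=o_{\rm p}(1)$, so that $\|Z\|_{\rm F}=O_{\rm p}(1)$ by (2). For $e=(1,2)$ we have $u_e^{\rm T}Z_1\ge-6$ and $u_e^{\rm T}Z_2=12$ with probability tending to one. The right-hand side of (3) for $j=1$ is therefore at least $\lambda_{1n}\{1{\cdot}2+o_{\rm p}(1)\}$, whereas $\bar x_{11}-\bar x_{21}=o_{\rm p}(\lambda_{1n})$. The tie $\mu_{11}=\mu_{21}$ is lost with probability tending to one, contrary to their Theorem 2(ii).

## 4. Implementation and tuning in high dimensions

Proposition 1 holds in any dimension, and the sign of $\gamma_j$ can be checked from the output. Xu et al. (2015) expected their method to remain valid for $p>n$ when the mean differences are sparse. Under the following conditions it recovers the ties with no sparsity of the means. Keep $K$ and $\omega$ fixed, let $p\to\infty$, allow $M$ and $\Sigma$ to vary with $n$, and write $\epsilon_n=(\log p/n)^{1/2}$.

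*Condition* 1. There are positive constants $\kappa_1$, $\kappa_2$ and $\eta$ such that $\kappa_1\le\sigma_{jj}\le\kappa_2$ for all $j$ and $(K-1)r(\Sigma)+(K-2)\delta\le1-\eta$.

*Condition* 2. After an unknown permutation, $\Sigma$ is block diagonal with blocks of size at most $m_n$, where $m_n\epsilon_n\to0$.

We consider their alternating algorithm, started at the sample means and with each step solved exactly.

*Step* 1. Set $M^{(0)}=\bar X$.

*Step* 2. For $s=1,2,\ldots$, maximize (1) over $\Omega$ with $A=M^{(s-1)}$, and then over $A$ to obtain $M^{(s)}$.

**Theorem 5.** *Under Conditions* 1 *and* 2, *there are constants $C$ and $C'$, depending only on $\omega$, $\kappa_1$, $\kappa_2$ and $\eta$, with the following property. If $\lambda_{1n}=\lambda_{2n}=C\epsilon_n$ and every nonzero $|\mu_{kj}-\mu_{lj}|$ is at least $C'\epsilon_n$, then, with probability tending to one, every $M^{(s)}$ with $s\ge1$ and every limit point of these iterates has exactly the ties of $M$ and is within $C'\epsilon_n$ of $M$ in every entry.*

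## 5. Examples

The thresholds concern all mean matrices at once, so they do not conflict with the good results that Xu et al. (2015) report for particular ones. The first two examples show that the failures are common and that they affect variable selection. Both use pairwise fusion, equal class sizes and standard tuning.

*Example* 1. Take two standardized variables with correlation $\rho\ne0$. Suppose that the only tie is in the first variable, and that the two tied classes are $d$ places apart in the ordering of the second. With probability tending to one, $|u_e^{\rm T}Z_1|\le h_e$ and $|u_e^{\rm T}Z_2|=dh_e$, so by (3) the tie is lost if $d|\rho|>1$. At most a fraction $2/(K|\rho|)$ of the orderings have $d|\rho|\le1$. With many classes, the tie is therefore missed for nearly every ordering.

*Example* 2. Let $K=p=3$, with unit variances and $(\sigma_{12},\sigma_{13},\sigma_{23})=(0{\cdot}6,\,0{\cdot}05,\,0{\cdot}03)$. Then $\Omega=\Sigma^{-1}$ has $\Omega_{23}=0$ and $\Omega_{13}\ne0$. Let $M_1=(1,1,0)^{\rm T}$, $M_2=(2,0,1)^{\rm T}$ and $M_3=0$. The third entry of $\Omega(\mu_1-\mu_2)$ is zero, so variable 3 is noninformative for classes 1 and 2. With probability tending to one, these classes stay tied in variable 3, by Proposition 1, and are split in variable 1, by (3), since $-6+7{\cdot}2-0{\cdot}6>0$. Even if the zeros of $\Omega$ are recovered exactly, variable 3 is then declared informative for this pair.

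*Example* 3. The kidney study analysed by Xu et al. (2015) has class sizes 17, 19, 13 and 13. At these proportions, pairwise fusion has threshold $r(\Sigma)=5/24$, about 0·21. The weighted penalty $G_\omega$ is fusion consistent for $r(\Sigma)<13/49$, about 0·27. With seven or more variables, no penalty has a threshold above $1/3$.

## Appendix

### A·1. *Proofs of Propositions* 1 *and* 2

**Lemma A1.** *The seminorm $N$ has index at most $\ell$ if and only if $u_e^{\rm T}z\ge N(u_e)/\ell$ for every ordered pair $e=(k,l)$, every $x$ with $x_k>x_l$, and every $z\in\partial N(x)$.*

*Proof.* Let $t=\phi_e(x)>0$. The subgradient inequality gives $tu_e^{\rm T}z\ge N(x)-N(P_ex)$, and under (4) the right-hand side is at least $tN(u_e)/\ell$. Conversely, integrating the lower bound on the slope along the segment from $P_ex$ to $x$ gives (4). ∎

*Proof of Proposition* 1. Every subgradient $z$ of $N$ satisfies $|u_e^{\rm T}z|\le N(u_e)$. If $\hat\mu_{kj}>\hat\mu_{lj}$, then (3) and Lemma A1 give $\bar x_{kj}-\bar x_{lj}>\hat\lambda\gamma_jN(u_e)$. The opposite ordering is symmetric. ∎

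*Proof of Proposition* 2. Let $x_k>x_l$ and $e=(k,l)$. Subgradients of $G$ have entries $z_k=\sum_ms_{km}$, where $s_{km}=-s_{mk}\in[-1,1]$ equals the sign of $x_k-x_m$ whenever this difference is nonzero. For $m\ne k,l$, either $s_{km}=1$ or $s_{lm}=-1$, so $s_{km}\ge s_{lm}$. Hence

$$
u_e^{\rm T}z=h_e+\sum_{m\ne k,l}\Big(\frac{s_{km}}{\omega_k}-\frac{s_{lm}}{\omega_l}\Big)
\ge h_e-(K-2)\Big|\frac1{\omega_k}-\frac1{\omega_l}\Big|
\ge h_e\{1-(K-2)\delta\},
$$

while $G(u_e)=(K-1)h_e$. For $G_\omega$, similarly, $u_e^{\rm T}z=\sum_m\omega_m(s_{km}-s_{lm})\ge\omega_k+\omega_l$, while $G_\omega(u_e)=2-\omega_k-\omega_l$.

Write $Q=\sum_sQ_s$. Each $Q_s$ is sublinear, nonnegative and zero on constants, and $Q_s(-x)=Q_{1-s}(x)$. As $\mathcal W$ is symmetric about $1/2$, $Q$ is a seminorm. A subgradient of $Q_s$ satisfies $u_e^{\rm T}z=v_k-v_l$ for a maximizer $v$. Every maximizer has $v_k=1$ or $v_l=0$, since otherwise moving weight from $l$ to $k$ would increase the objective. Thus $v_k-v_l\ge0$. When $s$ is the total proportion of $\{m:x_m\ge x_k\}$, the only maximizer is the indicator of this set, and $v_k-v_l=1$.

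Subgradients of $Q$ therefore satisfy $u_e^{\rm T}z\ge1$, which also shows that $Q$ vanishes only on constants. Moreover, $Q_s(u_e)=\max(v_k-v_l)\le1$, so $Q(u_e)\le|\mathcal W|$. Lemma A1 gives all three bounds. ∎

### A·2. *Proofs of Theorems* 1, 3(i) *and* 4(i)

Consider the penalty of Proposition 1 with standard tuning. Since $Z$ is bounded, (2) shows that $\hat M$ is consistent, so unequal means are estimated as unequal with probability tending to one. At a tie, $\bar x_{kj}-\bar x_{lj}=o_{\rm p}(\lambda_n)$. By Proposition 1, the fit is fusion consistent whenever

$$
\ell\sum_{j'\ne j}\alpha_{j'}|\sigma_{jj'}|<\alpha_j\sigma_{jj}\qquad(j=1,\ldots,p). \tag{A1}
$$

Given Theorem 2(i), taking $\alpha_j=1$ proves Theorem 3(i). Let $H$ have zero diagonal and off-diagonal entries $H_{jj'}=|\sigma_{jj'}|/\sigma_{jj}$. It is similar to the matrix defining $\varrho(\Sigma)$. In Theorem 4 it is irreducible, and taking $\alpha$ to be its positive Perron vector proves part (i).

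For Theorem 1(i), compare the value of (1) at a global maximizer with its value at $(\bar X,W^{-1})$, where the penalties are $o_{\rm p}(1)$. This gives

$$
\{\mathrm{tr}(W\hat\Omega)-\log|W\hat\Omega|-p\}+\mathrm{tr}\{(\bar X-\hat M)^{\rm T}D(\bar X-\hat M)\hat\Omega\}=o_{\rm p}(1).
$$

Both terms are nonnegative, so the eigenvalues of $W\hat\Omega$ tend to one and $\hat\Sigma=\hat\Omega^{-1}$ is consistent. The tuning is thus standard, and $\Delta<1$ implies (A1) by Proposition 2.

For Theorem 1(ii), let $j$ attain $r(\Sigma)$ and let $e=(k,l)$ attain $\delta$, with $\omega_k\le\omega_l$. In column $j$ of $M$, let classes $k$ and $l$ be tied above all other classes, which have distinct means. In each column $j'\ne j$ take distinct means, with $k$ highest and $l$ lowest if $\sigma_{jj'}\ge0$, and the reverse otherwise.

A consistent fit reproduces these strict orderings with probability tending to one. Then $u_e^{\rm T}Z_{j'}=\pm(K-1)h_e$, with the sign of $\sigma_{jj'}$, and $u_e^{\rm T}Z_j\ge h_e\{(K-2)\delta-1\}$. If the tie is recovered, (3) forces

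$$
\bar x_{kj}-\bar x_{lj}\ge\hat\lambda\{h_e\sigma_{jj}(\Delta-1)+o_{\rm p}(1)\}.
$$

The left-hand side is a centred normal variable of order $n^{-1/2}$, and both claims follow. ∎

### A·3. *Proof of Theorem* 2

Each $P_e$ is an orthogonal projection for the inner product $x^{\rm T}Dy$. Cyclic products of orthogonal projections converge to the projection onto the intersection of their ranges (Halperin, 1962). Consequently, pooling cyclically along the edges of a connected graph on the classes sends any $x$ with $\omega^{\rm T}x=0$ to zero in the limit.

(i) If $N$ has index $\ell<\infty$ and $a_e=N(u_e)$, summing (4) along a sequence of poolings gives

$$
N_a(x)\le\ell N(x). \tag{A2}
$$

Taking $N=G_\omega$ shows that $N_c$ is finite for every $c\ge0$. As a supremum of seminorms, it is a seminorm.

Define $T(c)_e=N_c(u_e)$. The map $T$ is monotone, positively homogeneous and Lipschitz. If $c\ge0$ is nonzero, every entry of $T(c)$ is positive. Indeed, $\phi_{e'}(u_e)\ne0$ when $e'$ shares a class with $e$; otherwise $\phi_{e'}$ becomes nonzero after a class of $e$ is pooled with a class of $e'$. Brouwer's theorem, applied to $c\mapsto T(c)/\sum_eT(c)_e$ on the simplex, gives a positive solution of (6).

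By (5), $N_c(x)\ge N_c(P_ex)+c_e|\phi_e(x)|$, and by (6), $N_c(x-P_ex)=Lc_e|\phi_e(x)|$. Thus $N_c$ vanishes exactly on constants and has index at most $L$.

For any $N$ of finite index $\ell$, put $t=\min_ea_e/c_e>0$. At a pair $e$ attaining the minimum, (A2) gives

$$
tLc_e=T(tc)_e\le T(a)_e\le\ell a_e=\ell tc_e ,
$$

so $\ell\ge L$.

(ii) The upper bounds follow from Proposition 2. Let $N_1$ denote (5) with all costs equal to one, and put $m(\omega)=\min_eN_1(u_e)$. Evaluating (6) at a pair of least cost shows that $L\ge m(\omega)$.

For $e=(k,l)$, take a path from $k$ to $l$ that visits every class once, and pool $u_e$ cyclically along it. The iterates tend to zero. The $K-1$ vectors $u_{e'}$ of the path, oriented from $k$ to $l$, are linearly independent and sum to $u_e$. The net amount moved across each edge therefore tends to one, and $m(\omega)\ge K-1$. For equal sizes $\delta=0$, and $G$ attains this bound by Proposition 2.

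(iii) The upper bound holds because $|\mathcal W|\le2^K-2$. The quantity $m(\omega)$ is unchanged by rescaling $\omega$ and equals one when $K=2$. By induction, it suffices to show that adding a class, labelled 0, of weight $\theta$ gives

$$
\liminf_{\theta\to0}m(\theta,\omega)\ge2m(\omega). \tag{A3}
$$

Fix $\varepsilon>0$, an old pair $e$, and a finite sequence of poolings of the old classes that starts at $u_e$ and moves at least $m(\omega)-\varepsilon$ in total. In the enlarged system, start from any vector whose old coordinates tend to $u_e$ as $\theta\to0$ and whose new coordinate stays bounded. Replace each pooling of a pair $(k,l)$ by an infinite alternation of the pairs $(k,0)$ and $(l,0)$.

The alternation converges to the vector in which classes $k$, $l$ and 0 share their weighted average $\tilde x$. As $\theta\to0$, this tends to the weighted average of classes $k$ and $l$. Hence the old coordinates follow the original trajectory in the limit, and the new coordinate stays bounded. The steps $(k,0)$ together move at least $\omega_k|x_k-\tilde x|$, and the steps $(l,0)$ at least $\omega_l|x_l-\tilde x|$. Both quantities tend to the amount moved by the original step.

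For each $\theta$, the inequality $N_1(x)\ge N_1(P_{e'}x)+|\phi_{e'}(x)|$ can be summed over an infinite alternation, because $N_1$ is continuous. The limit inferior of $N_1$ at the starting vector is therefore at least $2\{m(\omega)-\varepsilon\}$.

This applies directly to $u_e$ for an old pair. For a new pair $(k,0)$, first pool class 0 with an old class $l\ne k$. The result has entry $1/\omega_k$ at $k$ and $-1/(\omega_l+\theta)$ at $l$ and 0, so it is a starting vector of the required kind for $(k,l)$. This proves (A3). ∎

### A·4. *A necessary condition for recovering ties*

From now on we work modulo constant columns, identifying matrices with elements of $\mathcal M=\{A:\omega^{\rm T}A=0\}$. Let $U_{ej}$ have $j$th column $u_e$ and all other columns zero. The convex hull $\mathcal B$ of the matrices $\pm U_{ej}$ is a neighbourhood of zero in $\mathcal M$. Put $\tau_n=\max_{\mathcal B}J_n$.

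The generalized least squares projection that imposes the tie $e$ on variable $j$ is

$$
\Pi^\Sigma_{ej}A=A-\phi_e(A_j)\,u_e\Sigma_j^{\rm T}/\sigma_{jj}.
$$

It pools column $j$ and shifts each correlated column along $u_e$.

**Lemma A2.** *Suppose that $J_n$ does not fail at $\Sigma$, and let $B=\Pi^\Sigma_{ej}A\ne A$. Then there are $A^n\to A$ and $B^n\to B$ such that $J_n(B^n)<J_n(A^n)$ for all large $n$.*

*Proof.* Write $e=(k,l)$ and $t=\phi_e(A_j)\ne0$, and let the true mean matrix be $B$. It has a tie between $k$ and $l$ in column $j$. Since $J_n$ does not fail, some fit is consistent at $(B,\Sigma)$ and recovers this tie with probability whose limit inferior exceeds $1/2$. Also, $\xi=\bar x_{kj}-\bar x_{lj}$ satisfies $\mathrm{pr}(t\xi>0)=1/2$.

Hence, for some $\varepsilon_n\to0$ and all large $n$, there is a sample for which the tie is recovered, $t\xi>0$, and $(\hat M,\hat\Sigma)$ is within $\varepsilon_n$ of $(B,\Sigma)$. For such a sample set

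$$
B^n=\hat M,\qquad A^n=\hat M+t\,u_e\hat\Sigma_j^{\rm T}/\hat\sigma_{jj}.
$$

By (3), $\hat\lambda\,\mathrm{tr}\{Z^{\rm T}(A^n-B^n)\}=t\xi/\hat\sigma_{jj}>0$. The claim follows because $Z\in\partial J_n(B^n)$. ∎

For convex sets $\mathcal C_n$, let $\liminf\mathcal C_n$ be the set of limits of sequences whose $n$th term lies in $\mathcal C_n$ for all large $n$. This set is closed and convex. Each of its interior points has a neighbourhood contained in $\mathcal C_n$ for all large $n$, as one sees by approximating the vertices of a small simplex around the point.

**Lemma A3.** *Suppose that $J_n$ does not fail at $\Sigma$. Then $J_n$ is nonconstant on $\mathcal B$ for all large $n$. Moreover, for any $\tau_n'\ge\tau_n$, the set $\mathcal C=\liminf\{A:J_n(A)\le\tau_n'\}$ contains $\mathcal B$ and is mapped into itself by every $\Pi^\Sigma_{ej}$.*

*Proof.* The first statement follows from Lemma A2 with $A$ a small multiple of $U_{ej}$. Clearly $\mathcal B\subset\mathcal C$. If $A$ is interior to $\mathcal C$ and is not fixed by $\Pi^\Sigma_{ej}$, then Lemma A2 gives $J_n(B^n)<J_n(A^n)\le\tau_n'$ for large $n$, so $\Pi^\Sigma_{ej}A\in\mathcal C$. The result follows because $\mathcal C$ is the closure of its interior. ∎

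### A·5. *Proof of Theorem* 3(ii) *and* (iii)

Suppose that $J_n$ fails at no member of $\mathcal S_\rho$. Take $\tau_n'=\tau_n$ in Lemma A3 and let $\mathcal C_0=\mathcal C\cap(-\mathcal C)$. This set is closed, convex and symmetric, and it contains $\mathcal B$. It is invariant under the following move: pool any pair $e$ in any column $j$, and add $\pm\rho\phi_e(A_j)u_e$, with either sign, to any one other column. We first show that $\mathcal C_0$ is unbounded.

For part (ii), take $c$ from (6) and choose $L'$ with $1/\rho<L'<L$. Consider matrices in which distinct columns are assigned to the pairs $e\in E$, the column of $e$ equals $t_eu_e$ with $t_e\ge0$, and all unassigned columns are zero. Call $\sum_ec_et_e$ the value of the matrix. The set $\mathcal C_0$ contains such a matrix of positive value, namely $U_{ej}$.

Given one such matrix in $\mathcal C_0$, choose $e$ to maximize $c_et_e$, and let $j$ be its column. Since $p>|E|$, we can reassign $e$ to a previously unassigned column. Apply to column $j$ a finite sequence of poolings of cost at least $L'c_et_e$, which exists by (6), and then pool it cyclically over all pairs. At each step, with pair $e'$, add $\rho|\phi_{e'}|u_{e'}$ to the column assigned to $e'$, where $|\phi_{e'}|$ is the amount moved.

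Column $j$ tends to zero, and the amounts moved are summable because $N_c$ is finite and $c>0$. The limit lies in $\mathcal C_0$ and has the same form as before. Its value has increased by at least $(\rho L'-1)c_et_e$, and hence by a factor of at least $1+(\rho L'-1)/|E|$. Iterating shows that $\mathcal C_0$ is unbounded.

For part (iii), take a matrix in $\mathcal C_0$ with a single nonzero column $x$. Label the classes so that $x_1\ge\cdots\ge x_K$, and put $f_i=x_1+\cdots+x_i\ge0$, with $f_0=f_K=0$. Pool adjacent pairs cyclically. The column tends to zero, and the total subtracted through the pair $(i,i+1)$ is $f_i(1_i-1_{i+1})$. Send the additions for this pair to a second column with sign $(-1)^i$. In the limit, the only nonzero column is $y$, where $y_i=(-1)^i\rho(f_i+f_{i-1})$. Since $\sum_l|x_k-x_l|\ge K|x_k|$,

$$
\|y\|_1=2\rho\sum_if_i=\rho G(x)\ge\frac{\rho K}{2}\|x\|_1 .
$$

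Iterating again shows that $\mathcal C_0$ is unbounded.

In either case, the largest linear subspace $\mathcal V$ contained in $\mathcal C_0$ is nonzero, and it is invariant under the moves. A nonzero $A\in\mathcal V$ has $\phi_e(A_j)\ne0$ for some $e$ and $j$. Subtracting the images of $A$ from $A$ shows that $U_{ej}\pm\rho U_{ej'}\in\mathcal V$ for all $j'\ne j$, so $U_{ej'}\in\mathcal V$ for every $j'$. As $\phi_{e'}(u_e)\ne0$ whenever $e'$ shares a class with $e$, repeating the argument gives $\mathcal V=\mathcal M$.

Thus $\mathcal C=\mathcal M$, and for large $n$ we have $J_n\le\tau_n$ at every vertex of $2\mathcal B$. The convex function $J_n$ then attains its maximum over $2\mathcal B$ at a point of $\mathcal B$, which is an interior point, so it is constant on $2\mathcal B$. This contradicts Lemma A3. ∎

### A·6. *Proof of Theorem* 4(ii)

Suppose that a separable penalty does not fail at $\Sigma$, and normalize it so that $J_{nj}(0)=0$. Then $\tau_n>0$ for large $n$, by Lemma A3. Convexity gives $J_n\ge-t\tau_n$ on $t\mathcal B$ for $t\ge1$, so the functions $J_{nj}/\tau_n$ are uniformly bounded below on bounded sets.

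Let $\mathcal D$ be the union over $t\ge1$ of $\liminf\{A:J_n(A)\le t\tau_n\}$. It is convex, contains $\mathcal B$, and is invariant under every $\Pi^\Sigma_{ej}$. By separability and the lower bound, it is a product of convex sets $\mathcal D_j$, one for each column.

Given $j'$, choose $j\ne j'$ with $\beta=\sigma_{jj'}/\sigma_{jj}\ne0$. Apply $\Pi^\Sigma_{ej}$ to the matrix with

$$
A_j=\pm u_e,\qquad A_{j'}=y,\qquad\text{all other columns zero}. \tag{A4}
$$

This shows that $y\in\mathcal D_{j'}$ implies $y\mp\beta u_e\in\mathcal D_{j'}$, for every $e$. Hence $\mathcal D=\mathcal M$, and the functions $J_n/\tau_n$ are eventually uniformly bounded on each bounded set.

A pointwise bounded sequence of finite convex functions has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). Its limit $J(A)=\sum_jJ^{(j)}(A_j)$ is convex, with $J(0)=0$ and $\max_{\mathcal B}J=1$. By Lemma A2,

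$$
J(\Pi^\Sigma_{ej}A)\le J(A)\qquad\text{for all }A,e,j. \tag{A5}
$$

If $J$ were linear, (A5) would make it vanish on the matrices $u_e\Sigma_j^{\rm T}$, which span $\mathcal M$. So $J$ is not linear, and $J(A)+J(-A)$ is not identically zero. Replacing $J$ by this sum, we may assume that each $J^{(j)}$ is even and nonnegative, and that $J$ is nonzero and satisfies (A5).

Applying (A5) to (A4) gives $J^{(j')}(y\mp\beta u_e)\le J^{(j')}(y)+J^{(j)}(u_e)$, so each component grows at most linearly along every $u_e$. Therefore

$$
N^{(j)}(x)=\lim_{t\to\infty}J^{(j)}(tx)/t
$$

defines finite seminorms. They are not all zero, and their sum satisfies (A5). Put $a^{(j)}_e=N^{(j)}(u_e)$. For a matrix whose only nonzero column is $A_j=x$, inequality (A5) reads

$$
N^{(j)}(x)\ge N^{(j)}(P_ex)+|\phi_e(x)|\sum_{j'}H_{jj'}a^{(j')}_e ,
$$

with $H$ as in §A·2. Summing along sequences of poolings yields

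$$
a^{(j)}\ge T\Big(\sum_{j'}H_{jj'}a^{(j')}\Big).
$$

Some $a^{(j')}$ is nonzero, $T$ maps nonzero nonnegative vectors to positive ones, and $H$ is irreducible. Hence every $a^{(j)}$ is positive. With $c$ from (6), let $\alpha_j=\min_ea^{(j)}_e/c_e>0$. Monotonicity and homogeneity of $T$ give $a^{(j)}\ge(H\alpha)_jLc$, so $\alpha\ge LH\alpha$. Since $\alpha$ is positive, the spectral radius of $LH$ is at most one. That is, $L\varrho(\Sigma)\le1$. ∎

### A·7. *Proof of Theorem* 5

By Gaussian and Bernstein tail bounds, there is a constant $C_0$ such that, with probability tending to one, all entries of $\bar X-M$ and $W-\Sigma$ are at most $C_0\epsilon_n$ in absolute value. We work on this event and set

$$
C=\max\Big(C_0+1,\frac{2C_0}{\kappa_1\eta}\Big),\qquad
C_1=\frac{4C\kappa_2(K-1)}{\min_k\omega_k},\qquad
C'=3(C_0+C_1).
$$

Suppose that every entry of $M^{(s-1)}-\bar X$ is at most $C_1\epsilon_n$ in absolute value, as is true for $s=1$. Then $S=S(M^{(s-1)})$ differs from $W$ by at most $C_1^2\epsilon_n^2$ in each entry, and from $\Sigma$ by at most $C\epsilon_n$ for large $n$.

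The entries of $S$ between different blocks are thus at most $2\lambda_{2n}$ in absolute value. It follows that solving the graphical lasso separately on each block satisfies the optimality conditions of the whole problem (Witten et al., 2011; Mazumder & Hastie, 2012). By strict concavity the solution is unique, so $\hat\Sigma$ is block diagonal. The same conditions give $|\hat\sigma_{jj'}-S_{jj'}|\le2\lambda_{2n}$. Every absolute row sum of $\hat\Sigma-\Sigma$ is therefore at most $3Cm_n\epsilon_n=o(1)$. For large $n$, uniformly in $s$,

$$
\kappa_1/2\le\hat\sigma_{jj}\le2\kappa_2,\qquad(K-1)r(\hat\Sigma)+(K-2)\delta\le1-\eta/2 .
$$

The entries of $Z$ are bounded by $K-1$ and $r(\hat\Sigma)\le1$. Hence (2) bounds the entries of $M^{(s)}-\bar X$ by $C_1\epsilon_n$, which continues the induction.

In Proposition 1, with the index bound from Proposition 2, we have $\gamma_j\ge\kappa_1\eta/\{4(K-1)\}$ and $G(u_e)=(K-1)h_e\ge4(K-1)$. Thus $\lambda_{1n}\gamma_jG(u_e)\ge2C_0\epsilon_n$, and every tie of $M$ is a tie of $M^{(s)}$. Every entry of $M^{(s)}$ is within $(C_0+C_1)\epsilon_n$ of the truth, so unequal means have estimates at least $(C_0+C_1)\epsilon_n$ apart. These properties pass to limit points. ∎
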